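\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LW}{\textsc{Lw}}
\newcommand{\OPT}{\textsc{Opt}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Efficiency and Interaction in Auto-Bidding with Concave Valuations:\\ A Tight Trade-off for Independent Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proportional mechanism loses at most a factor of 2 in liquid welfare for arbitrary concave valuations, at equilibria where every agent responds to the actual bids of the others. We ask how much interaction such a guarantee needs when information is private. There are $m$ divisible items and $n$ auto-bidding agents with budget and return-on-spend constraints that hold in expectation. Their types are drawn independently from known finite distributions. For every $r\ge 2$, we show that the best approximation of liquid welfare that an $r$-round mechanism can guarantee in some Bayes--Nash equilibrium is
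\[
\Theta\Bigl(\min\Bigl\{n,\ 1+\sqrt{(\log m)/r}\Bigr\}\Bigr).
\]
The lower bound holds for all payment rules and all strategy profiles, even with messages of $2^{m^{1/3}}$ bits, so it also bounds the price of anarchy. The upper bound uses messages of $\mathrm{poly}(n,m)$ bits and is built on proportional allocation. It relies on the prior, concerns one equilibrium rather than all of them, and makes no claim on running time. In particular, with many agents, $\Theta(\log m)$ rounds are necessary and sufficient for a constant factor.
\end{abstract}

\section{Introduction}

An auto-bidding agent turns the goals and constraints of an advertiser into bids over many auctions \cite{survey}. Th\'ang \cite{thang} studies proportional mechanisms for such agents when valuations are arbitrary concave functions of the allocated fractions. This class includes complements, as with a campaign that is worth only as much as its worst-served audience. He proves that pure Nash equilibria of the standard proportional mechanism achieve half of the optimal liquid welfare. He also proposes another payment rule for which he bounds the loss at pure equilibria by $1+O(1/n)$, and he argues that delegation to software leaves platforms free to use intricate payments.

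In a pure equilibrium each bid is a best response to the realized bids of all other agents. Agents that start with private information can reach such a state only by exchanging bids. In this paper the platform may use any allocation rule and any payment rule, and we limit only this exchange. We determine, up to a constant factor, what $r\ge2$ rounds of it can achieve.

\subsection{Model and Definitions}

There are $n\ge2$ agents and $m\ge2$ divisible items. An allocation gives a fraction $d_{ij}\ge0$ of item $j$ to agent $i$, with $\sum_i d_{ij}\le1$. The private type $t_i$ of agent $i$ specifies a valuation $v_i$, a budget $W_i\in(0,\infty]$ and a parameter $\rho_i\in[0,1]$. The valuation $v_i:[0,1]^m\to\mathbb{R}_{\ge0}$ is continuous, concave and non-decreasing, with $v_i(0)=0$. Types are independent, and their distributions are finite and publicly known.

\subparagraph{Mechanisms.}
In each round of an \emph{$r$-round mechanism}, the agents simultaneously send messages to the platform. Before each round, the platform may show each agent anything computed from earlier messages and from its own random coins. After round $r$ it chooses an allocation and payments. The \emph{message length} is the largest number of bits that an agent sends in one round. What the platform shows is not counted. A strategy chooses messages, possibly at random, from the agent's type and from what the agent has seen.

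\subparagraph{Agents' objectives and constraints.}
Given a strategy profile, let $V_i(t_i)$ and $P_i(t_i)$ be the expected value and the expected payment of agent $i$ conditional on its type. The agent solves
\[
\max\ V_i(t_i)-\rho_iP_i(t_i)
\quad\text{subject to}\quad
P_i(t_i)\le W_i\ \ (\textsc{Budget}),\qquad P_i(t_i)\le V_i(t_i)\ \ (\textsc{RoS}).
\]
These are the hybrid agents of \cite{survey,thang}. Valuation maximizers have $\rho_i=0$ and utility maximizers have $\rho_i=1$. A \emph{Bayes--Nash equilibrium} is a profile in which every type of every agent solves this problem against the strategies of the others.

\subparagraph{Auction objective.}
The liquid welfare of a strategy profile and its benchmark are
\[
\LW=\sum_i\E\bigl[\min\{W_i,V_i(t_i)\}\bigr],
\qquad
\OPT=\max_{o}\sum_i\E\Bigl[\min\bigl\{W_i,\ \E[v_i(o_i(t))\mid t_i]\bigr\}\Bigr].
\]
The maximum is over all rules $o$ that map type profiles to allocations. By concavity, $\LW\le\OPT$, and $\OPT$ is at least the expectation of the optimal liquid welfare of the realized profile. The ratio $\OPT/\LW$ at the worst equilibrium is the \emph{price of anarchy} (PoA). At the best equilibrium it is the \emph{price of stability} (PoS).

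\subsection{State of the Art and Our Contributions}

For subadditive valuations, independent types remove the need for interaction. One round of bids gives a constant Bayesian PoA for utility maximizers, with indivisible items \cite{ffgl} and with divisible items \cite{cst}. Concave functions need not be subadditive, and for them Christodoulou, Sgouritsa and Tang \cite{cst} show that the Bayesian PoA of the proportional mechanism is at least $\sqrt m/2$. That bound concerns a single mechanism. Known lower bounds for all multi-round protocols \cite{anrw,assadi} concern indivisible items and correlated inputs. We are not aware of an earlier answer to the following question.

\begin{quote}\centering\em
How much liquid welfare can $r$ rounds of bidding secure when concave valuations are private and independent?
\end{quote}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
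\begin{tabular}{|l|l|l|l|}
\hline
Information & Valuations & Mechanism & Bound\\ \hline\hline
complete & concave & proportional & pure PoA $=2$ \cite{thang}\\ \hline
independent types & subadditive & proportional & PoA $\le 2$ \cite{cst}\\ \hline
independent types & concave & proportional & PoA $\ge\sqrt m/2$ \cite{cst}\\ \hline
independent types & concave & any with $r$ rounds & \textbf{PoA $\ge$ PoS $\ge\Lambda/35$}\\ \hline
independent types & concave & ours, $r\ge2$ rounds & \textbf{PoS $\le208\Lambda$}\\ \hline
\end{tabular}
\caption{Bounds for divisible items, with ours in bold. The bounds of \cite{cst} are for utility maximizers without budgets. Our lower bound assumes large $m$ and messages of at most $2^{m^{1/3}}$ bits. Our mechanism uses the prior.}
\end{table}

Throughout the paper, let
\[
\Lambda=\min\Bigl\{n,\ 1+\sqrt{(\ln m)/r}\Bigr\}.
\]
Our contributions are as follows. We have not optimized the constants.

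\begin{enumerate}
\item \emph{A lower bound for all mechanisms} (Theorem~\ref{thm:lower}). For all large $m$ and all $n$ and $r$, there is an instance without budgets in which every $r$-round mechanism with message length at most $2^{m^{1/3}}$ has $\OPT/\LW\ge\Lambda/35$ under every strategy profile.

\item \emph{A matching mechanism} (Theorems~\ref{thm:protocol} and~\ref{thm:main}). For every instance and every $r\ge2$, there is a prior-dependent $r$-round mechanism with message length $\mathrm{poly}(n,m)$ that has a Bayes--Nash equilibrium with $\OPT/\LW\le208\Lambda$. Payments are non-negative, and every agent can stay out and pay nothing.

\item \emph{Incentives cost a factor of about 2} (Theorem~\ref{thm:incentives}). Every finite protocol with a public transcript can be turned into an equilibrium for hybrid agents with private budgets, using the prior. The number of rounds is unchanged, and the liquid welfare falls by a factor of at most $2/(1-\epsilon)$ for any chosen $\epsilon\in(0,1)$.
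\end{enumerate}

The two bounds match whenever $\mathrm{poly}(n,m)\le2^{m^{1/3}}$. Thus two rounds already give a factor $O(\sqrt{\log m})$, but halving the loss then takes a constant multiple of the rounds used so far. With enough agents, a constant factor takes $\Theta(\log m)$ rounds. So no adjustment process with short messages can always reach outcomes as good as the equilibria of \cite{thang} in $o(\log m)$ rounds, whatever the payments.

The upper bound is a statement about the best equilibrium. We do not prove a matching bound for all equilibria, and we do not claim that $\Lambda$ is tight for $r=1$.

\subsection{Further Related Works}

\subparagraph{Auto-bidding and proportional mechanisms.}
Aggarwal, Badanidiyuru and Mehta \cite{abm} introduced the model and proved a PoA of 2 for second-price auctions. Randomized auctions are studied in \cite{lmp}, and agents with mixed objectives and budgets in \cite{colini}. The efficiency of the proportional mechanism was analyzed by Johari and Tsitsiklis \cite{jt} and, with budgets, by Caragiannis and Voudouris \cite{cv}. The last step in our proof of Theorem~\ref{thm:incentives} is the usual argument of this literature, which charges the loss to the revenue.

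\subparagraph{Interaction and welfare.}
Dobzinski, Nisan and Oren \cite{dno} initiated the study of rounds in welfare maximization, and \cite{anrw,assadi} proved multi-round lower bounds. Roughgarden \cite{roughgarden} derives PoA lower bounds from nondeterministic communication complexity. That method does not suit concave valuations, since prices are short certificates of optimality. Logarithmic iteration counts are familiar from multiplicative-weights methods for packing \cite{pst}, and Klein and Young \cite{ky} prove lower bounds for algorithms that use an optimization oracle. Our lower bound allows arbitrary messages.

\subparagraph{Techniques we borrow.}
Lemma~\ref{lem:chase} is a pointer-chasing argument in the tradition of Nisan and Wigderson \cite{nw}. Lemma~\ref{lem:pin} is a form of the pinning, or correlation rounding, lemma of Montanari \cite{montanari} and Raghavendra and Tan \cite{rt}. Theorem~\ref{thm:incentives} adapts the idea of letting the types of one agent compete for that agent's role, from the one-round reductions for quasi-linear bidders in \cite{bh,hkm}. We combine it with the sequence form of extensive games \cite{vs}.

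\section{Preliminaries}

Concavity, monotonicity and $v_i(0)=0$ give
\begin{equation}\label{eq:scale}
d\ge\lambda x\ \Longrightarrow\ v_i(d)\ge\lambda v_i(x)\qquad\text{for } \lambda\in[0,1] \text{ and } d,x\in[0,1]^m .
\end{equation}
For a random variable $X\in[0,1]$, convexity gives
\begin{equation}\label{eq:mgf}
\E e^{X}\le 1+(e-1)\E X\le\exp\bigl((e-1)\E X\bigr).
\end{equation}
Entropy $H$ and mutual information $I$ are in nats. The distance between two distributions is their total variation distance. By Pinsker's inequality, it is at most the square root of their Kullback--Leibler divergence.

\begin{proposition}\label{prop:product}
Suppose that a history is revealed in stages. A stage consists either of coins whose law depends only on the past, or of one signal per agent, generated independently from that agent's type and the past. Then the types are independent conditional on any history. Moreover, the posterior of $t_i$ after a stage of signals depends only on the past and on the signal of agent $i$.
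\end{proposition}
\begin{proof}
The likelihood of a stage is a product of factors, each of which involves at most one type. Apply Bayes' rule and induction.
\end{proof}

\paragraph{High level of our analysis strategy.}
For the lower bound, every pair among $\nu$ agents shares a chain of lookups that is one step too long to follow in $r$ rounds. An allocator that knows all types can settle each conflict over an item by a knockout tournament. This needs only $O(1)$ bits per pair and step on average, so $2^{O(r\nu^2)}$ items suffice.

For the upper bound, each agent requests what it would receive in the optimum if it knew only a random $1/g$ fraction of the others' messages. The predictable part of the total request for an item is then at most $g$. A preliminary round makes the request behave like an average of $g$ independent samples, which divides its fluctuations by $g$. Repetition divides them by a further factor of order $r$. The total request is $O(g+(\log m)/(gr))$, and we optimize over $g$.

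\section{Limits of $r$-Round Mechanisms}\label{sec:lower}

In this section $m$ exceeds a sufficiently large absolute constant. Let $\nu$ be a power of two with
\begin{equation}\label{eq:nu}
2\le\nu\le n\qquad\text{and}\qquad r\nu^2\le\tfrac18\log_2m .
\end{equation}
Only agents $1,\dots,\nu$ are active. Every other agent has a single type, with zero valuation. All budgets are infinite, and the $\rho_i$ are arbitrary. Fix a prime $Q\in[\nu^2,2\nu^2]$, and set $M=\lfloor\sqrt m\rfloor$ and $N=Q\cdot4^{\lceil m^{1/3}\rceil}$.

\paragraph{Types.}
Each pair $e$ of active agents has independent uniformly random tables
\[
f_{e,s}:\mathbb{Z}_N\to\mathbb{Z}_N,\qquad 1\le s\le r+1 .
\]
The two agents of $e$ own these tables alternately, and the one with the smaller index owns $f_{e,r+1}$. The type of an agent is the list of tables that it owns, so types are independent. Define the \emph{pointers} $a_{e,0}=0$ and $a_{e,s}=f_{e,s}(a_{e,s-1})$. The owner of $f_{e,s}$ is also called the owner of position $(e,s)$.

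A \emph{guess} is an array $c=(c_{e,s})_{e,\,1\le s\le r}$ with entries in $\mathbb{Z}_N$, and we put $c_{e,0}=0$. It is \emph{$i$-consistent} if $c_{e,s}=f_{e,s}(c_{e,s-1})$ at every position with $s\le r$ that $i$ owns. The true array $a=(a_{e,s})_{e,\,1\le s\le r}$ is $i$-consistent for every $i$.

\paragraph{The tournament.}
Any two arrays indexed like a guess decide a match for each pair $e$. The loser is the owner of the first position $(e,s)$ at which the arrays differ. If they agree on all of $e$, the loser is the owner of $(e,r+1)$. Place the active agents at the leaves of a complete binary tree and play a knockout tournament with these results. Its winner is the \emph{champion} of the two arrays.

If the lowest common ancestor of the pair $e$ has depth $k\ge0$, put $q_e=2^{k+3}$. There are $\nu^22^{-k-2}$ such pairs, so
\begin{equation}\label{eq:bits}
\sum_e\log_2q_e\le\nu^2\sum_{k\ge0}(k+3)2^{-k-2}=2\nu^2 .
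\end{equation}
Given functions $\phi_{u,e,s}:\mathbb{Z}_N\to[q_e]$ for $u\in[M]$, write $\phi_u(c)=(\phi_{u,e,s}(c_{e,s}))_{e,\,s\le r}$.

\begin{lemma}\label{lem:hash}
The functions $\phi_{u,e,s}$ can be chosen with the following property. If agent $i$ wins all its $\nu-1$ matches under two guesses $c,c'$, then $i$ is the champion of $\phi_u(c),\phi_u(c')$ for at least half of the $u\in[M]$.
\end{lemma}
\begin{proof}
Choose all the functions independently and uniformly at random. Fix $c,c',i$ as in the statement, and fix $u$. Hashing preserves agreements. So it can change the result of a pair $e$ only if the first differing entries of $e$ collide, which has probability at most $1/q_e$.

The opponent that awaits $i$ at depth $k$ is the winner of a subtree that does not contain $i$. It is therefore independent of the functions of the pairs that contain $i$. Hence $i$ fails to be champion with probability at most $\sum_{k\ge0}2^{-k-3}=1/4$.

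These failures are independent over $u$. By Hoeffding's inequality, more than half of them occur with probability at most $e^{-M/8}$. There are at most $\nu N^{r\nu^2}=\exp(O(m^{1/3}\log m))$ triples $(c,c',i)$, so a union bound finishes the proof.
\end{proof}

We fix such functions. They are public.

\paragraph{Items and valuations.}
There are two blocks of items. The \emph{tournament items} are the pairs $(u,w)$ with $u\in[M]$ and $w\in\prod_{e,\,s\le r}[q_e]$. The \emph{key items} are the pairs $(u,w)\in\mathbb{Z}_Q\times\mathbb{Z}_Q^{\nu}$. By \eqref{eq:nu} and \eqref{eq:bits}, the number of items is at most
\[
M2^{2r\nu^2}+(2\nu^2)^{\nu+1}\le m^{3/4}+2^{3\nu^2}\le m^{3/4}+m^{3/8}\le m .
\]
The remaining items are worthless. A guess $c$ selects a set in each block:
\begin{align*}
Z(c)&=\{(u,\phi_u(c)):u\in[M]\},\\
Y_i(c)&=\bigl\{(u,w): w_l\equiv f_{\{i,l\},r+1}(c_{\{i,l\},r})+iu \pmod Q\ \text{ for all } i<l\le\nu\bigr\}.
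\end{align*}
Write $\av(x,S)=|S|^{-1}\sum_{j\in S}x_j$. The valuation of an active agent is
\begin{equation}\label{eq:val}
v_i(x)=\min_{c\ \text{$i$-consistent}}\ \bigl\{\av(x,Z(c))+\av(x,Y_i(c))\bigr\}.
\end{equation}
It depends only on the tables of $i$. As a minimum of non-negative linear functions, it is continuous, concave, non-decreasing and zero at zero.

\begin{lemma}\label{lem:opt}
For every type profile, some allocation gives each active agent a value of at least $1/2$.
\end{lemma}
\begin{proof}
Give the tournament item $(u,w)$ to the champion of $w$ and $\phi_u(a)$. Say that agent $i$ \emph{claims} the key item $(u,w)$ if $w_l\equiv a_{\{i,l\},r+1}+iu$ for some $l>i$. Give each key item that has exactly one claimant to that claimant. Fix an agent $i$ and an $i$-consistent guess $c$.

\emph{Case 1: $c_{\{i,l\},r}\ne a_{\{i,l\},r}$ for all $l>i$.}
Consider a pair $e=\{i,l\}$. If $c$ and $a$ differ on $e$, then consistency implies that the first differing position is not owned by $i$. If they agree on $e$, then $l<i$, so $l$ owns $(e,r+1)$. In both cases $i$ wins the match. By Lemma~\ref{lem:hash}, agent $i$ receives at least half of $Z(c)$.

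\emph{Case 2: $c_{\{i,l\},r}=a_{\{i,l\},r}$ for some $l>i$.}
Then $i$ claims every item of $Y_i(c)$. Take a uniform item $(u,w)$ of $Y_i(c)$, another agent $i'$, and a coordinate $l'>i'$. The event $w_{l'}\equiv a_{\{i',l'\},r+1}+i'u$ has probability $1/Q$. Indeed, if $l'\le i$, then $w_{l'}$ is uniform and independent of $u$. If $l'>i$, then the event is a linear equation in the uniform variable $u$, with non-zero coefficient $i-i'$. There are at most $\nu^2/2\le Q/2$ choices of $(i',l')$, so agent $i$ receives at least half of $Y_i(c)$.

Hence every term of the minimum in \eqref{eq:val} is at least $1/2$.
\end{proof}

Now fix an $r$-round mechanism with message length $L\le2^{m^{1/3}}$ and any strategy profile. Condition on all random coins, which are independent of the types. Each message is then a function of the sender's type and of earlier messages, and the inactive agents can be ignored. Let $\Pi_s$ be the messages of round $s$, let $A_s=(a_{e,s})_e$, and put
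\[
\mathcal H_s=(\Pi_1,A_1,\dots,\Pi_s,A_s).
\]
Let $\delta_s$ be the expected distance between the law of $A_{s+1}$ given $\mathcal H_s$ and the uniform law.

\begin{lemma}\label{lem:chase}
We have $\delta_r\le1/\nu$.
\end{lemma}
\begin{proof}
Clearly $\delta_0=0$. Fix $1\le s\le r$. Let $\Pi_s^i$ and $A_s^i$ be the message and the pointers of level $s$ that belong to agent $i$. Given $\mathcal H_{s-1}$, both are functions of $t_i$. By Proposition~\ref{prop:product}, the types are independent given $\mathcal H_{s-1}$ and also given $\mathcal H_s$. Moreover, the posterior of $t_i$ given $\mathcal H_s$ is its posterior given $G_i=(\mathcal H_{s-1},\Pi_s^i,A_s^i)$.

Let $F_i$ be the list of tables of level $s+1$ that $i$ owns. For a vector $x$ with one index per table, let $F_i(x)$ be the vector of the corresponding entries. Then $A_{s+1}^i=F_i(X_i)$, where $X_i$ consists of pointers of level $s$ that are owned by \emph{other} agents. Let $\Delta(G_i,x)$ be the distance between the law of $F_i(x)$ given $G_i$ and the uniform law. Distance is subadditive over products, so
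\[
\delta_s\le\sum_i\E\,\Delta(G_i,X_i).
\]
Given $\mathcal H_{s-1}$, the vector $X_i$ is independent of $G_i$, and its expected distance from uniform is at most $\delta_{s-1}$. Therefore, for an independent uniform vector $U$,
\[
\E\,\Delta(G_i,X_i)\le\delta_{s-1}+\E\,\Delta(G_i,U).
\]

For any $x$, the $N$ vectors $F_i(x+k\one)$, $k\in\mathbb{Z}_N$, use disjoint entries. They are therefore independent and uniform a priori, which gives
\[
\sum_kI\bigl(F_i(x+k\one);G_i\bigr)\le I(F_i;G_i)\le H(G_i)\le r\nu(L+1)+r\nu^2\ln N .
\]
Average over $x$ and apply the inequalities of Pinsker and Jensen. For large $m$ we obtain
\[
\E\,\Delta(G_i,U)\le\sqrt{H(G_i)/N}\le\eta:=2^{-m^{1/3}/3}.
\]
Thus $\delta_s\le\nu(\delta_{s-1}+\eta)$, and so $\delta_r\le2\nu^r\eta$. Finally, $\nu^{r+1}\le2^{r\nu^2}\le m$, whence $\nu\delta_r\le2m\eta\le1$.
\end{proof}

\begin{theorem}\label{thm:lower}
For all sufficiently large $m$, all $n\ge2$ and all $r\ge1$, there is an instance with independent types and no budgets in which every $r$-round mechanism with message length at most $2^{m^{1/3}}$ satisfies $\OPT\ge(\Lambda/35)\,\LW$ under every strategy profile.
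\end{theorem}
\begin{proof}
Suppose first that some power of two satisfies \eqref{eq:nu}, and let $\nu$ be the largest one. By Lemma~\ref{lem:opt}, $\OPT\ge\nu/2$. Let $d$ be the allocation of the mechanism. Taking $c=a$ in \eqref{eq:val} for every agent gives
\[
\sum_iv_i(d_i)\le\sum_i\av(d_i,Z(a))+\sum_i\av(d_i,Y_i(a)).
\]
The first sum is at most 1, since all its terms use the same set of items.

The second sum lies in $[0,\nu]$. Given $\mathcal H_r$, the allocation is fixed, and the sets $Y_i(a)$ are determined by $A_{r+1}$. If $A_{r+1}$ were uniform, then all key items would be equally likely to lie in $Y_i(a)$, because $Q$ divides $N$. The expectation of $\av(d_i,Y_i(a))$ would then be the average share of $i$ over the whole key block, and these averages sum to at most 1. By Lemma~\ref{lem:chase}, the second sum has expectation at most $1+\nu\delta_r\le2$.

Averaging over the coins gives $\LW\le3$. By the choice of $\nu$,
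\[
\frac{\OPT}{\LW}\ge\frac\nu6\ge\frac1{12}\min\Bigl\{n,\sqrt{\tfrac{\log_2m}{8r}}\Bigr\}\ge\frac1{34}\min\Bigl\{n,\sqrt{\tfrac{\ln m}{r}}\Bigr\}.
\]
If no $\nu$ satisfies \eqref{eq:nu}, then the last expression is below 1, and any instance with $\OPT>0$ meets this bound. Adding $\OPT/\LW\ge1$ to 34 times the bound proves the theorem.
\end{proof}

\subparagraph{Remark.}
The valuations in \cite{thang} are also differentiable. To meet this condition, replace the minimum of the linear functions $\ell_c(x)$ in \eqref{eq:val} by $-\beta^{-1}\ln\E_c\,e^{-\beta\ell_c(x)}$, where $c$ is a uniform $i$-consistent guess. This function is smooth, concave, non-decreasing and zero at zero. For large $\beta$ it lies between $v_i$ and $v_i+1/\nu$, so only the constant in Theorem~\ref{thm:lower} changes.

\section{Mechanism with Optimal Efficiency}\label{sec:upper}

We first ignore incentives and build a \emph{public protocol}. This is a mechanism without payments, with finitely many messages and coin outcomes, that shows all messages and coins to everyone, together with a prescribed strategy for each type. Payments are added in Section~\ref{sec:pay}. Fix an allocation rule $o$ and integers $g\ge2$ and $J\ge1$.

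\paragraph{Probes.}
Let $D=\prod_lD_l$ be a product distribution on types. A \emph{probe} of agent $l$ is a profile $\omega$ of fictitious types for the other agents. The agent's \emph{answer} is a fresh random vector $\xi\in\{0,1\}^m$ with independent coordinates and mean $o_l(t_l,\omega)$. After enough answers have been seen, further answers are almost independent of one another.

\begin{lemma}\label{lem:pin}
Let $t_l\sim D_l$, let $\omega_1,\omega_2,\dots$ be independent probes from $D_{-l}$, and let $\xi_1,\xi_2,\dots$ be the answers. There is a number $k_l\le Jg$ with the following property. Condition on the first $k_l$ probes and answers, and on the next $g-1$ probes. Then the joint law of the next $g-1$ answers is at expected distance at most $\sqrt{gm/J}$ from the product of its marginals.
\end{lemma}
\begin{proof}
Let $h_k=H(\xi_{k+1}\mid\omega_1,\dots,\omega_{k+1},\xi_1,\dots,\xi_k)$. The pairs $(\omega_k,\xi_k)$ are exchangeable and conditioning reduces entropy, so $m\ge h_0\ge h_1\ge\dots\ge0$. Hence some $k\in\{0,g,\dots,(J-1)g\}$ has $h_k-h_{k+g}\le m/J$.

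The expected divergence of the joint law from the product of its marginals is the sum of the conditional entropies of the $g-1$ answers minus their joint conditional entropy. A probe whose answer does not appear in an entropy term can be dropped from that term. By the chain rule, the expected divergence therefore equals
\[
\sum_{s=0}^{g-2}(h_k-h_{k+s})\le gm/J .
\]
Take $k_l=k$ and apply the inequalities of Pinsker and Jensen.
\end{proof}

\paragraph{A two-round step for the distribution $D$.}
\begin{enumerate}
\item For each agent $l$, the platform publicly draws $k_l$ probes from $D_{-l}$, all independently, and the agent answers them. Let $G_l$ be the record of these probes and answers, and let $G=(G_l)_l$. Let $D_l'$ be the posterior of $t_l$ given $G_l$.
\item For a set $T$ of agents, put $D^T=\prod_{l\in T}D'_l\times\prod_{l\notin T}D_l$. Let $T$ contain each agent independently with probability $1/g$. Agent $l$ computes its \emph{request}
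\[
y_l=\E_T\,\E_{\omega\sim D^T_{-l}}\bigl[o_l(t_l,\omega)\bigr]\in[0,1]^m .
\]
It sends $\check y_l$, which is $y_l$ rounded down to multiples of $1/n$ in each coordinate.
\end{enumerate}
When $t\sim D$, the pairs $(t_l,G_l)$ are independent across agents.

\begin{lemma}\label{lem:mean}
Let $t\sim D$.
\begin{enumerate}
\item[(a)] For every $l$, we have $\E[y_l\mid t_l]=\E[o_l(t)\mid t_l]$ and $\E[v_l(y_l)\mid t_l]\ge\E[v_l(o_l(t))\mid t_l]$.
\item[(b)] For every record $G$ and every item $j$, we have $\sum_l\E[y_{lj}\mid G]\le g$.
\end{enumerate}
\end{lemma}
\begin{proof}
Averaging a posterior over its record returns the prior. So, once the records of the other agents are averaged out, the profile $\omega$ in the definition of $y_l$ has law $D_{-l}$ and is independent of $t_l$. This gives the equality in (a), and Jensen's inequality gives the rest of (a).

Given $G$, the type $t_l$ has law $D'_l$. Hence
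\[
\E[y_{lj}\mid G]=\E_T\bigl[\E_{t\sim D^T}\,o_{lj}(t)\bigm| l\in T\bigr]=g\,\E_T\bigl[\one_{l\in T}\,\E_{t\sim D^T}\,o_{lj}(t)\bigr].
\]
Summing over $l$ and using $\sum_lo_{lj}(t)\le1$ proves (b).
\end{proof}

The next lemma controls the fluctuations. It holds conditional on every type of a given agent, because a rare type may carry much of the welfare.

\begin{lemma}\label{lem:tail}
Let $t\sim D$ and fix an agent $i$. There is a function $\zeta(G)\ge0$ such that, for every type $t_i$ and every item $j$,
\[
\ln\E\Bigl[\exp\Bigl(\frac g2\sum_{l\ne i}y_{lj}\Bigr)\Bigm|G,t_i\Bigr]\le g^2+\zeta(G)
\qquad\text{and}\qquad
\E[\zeta(G)\mid t_i]\le ne^g\sqrt{gm/J}.
\]
\end{lemma}
\begin{proof}
Fix $l\ne i$ and consider the following auxiliary experiment, given $G$. Put each agent other than $l$ into one of $g$ groups $T_1,\dots,T_g$, independently and uniformly. Draw probes $\omega_h\sim D^{T_h}_{-l}$ independently for $h=1,\dots,g$, and let $\xi_h$ be the answers of agent $l$. Let $\mathcal R$ denote the groups and the probes. Given $G$, it is independent of $t_l$.

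Each $T_h$ has the law of $T\setminus\{l\}$, so $gy_{lj}=\E_{\mathcal R}\sum_ho_{lj}(t_l,\omega_h)$. The map $X\mapsto\ln\E e^X$ is convex by H\"older's inequality. Using this, and then Jensen's inequality for the answers, we get
\begin{equation}\label{eq:holder}
\ln\E\bigl[e^{gy_{lj}/2}\bigm|G\bigr]\le\E_{\mathcal R}\ln\E\Bigl[\exp\Bigl(\frac12\sum_h\xi_{hj}\Bigr)\Bigm|G,\mathcal R\Bigr].
\end{equation}

Let $h^*$ be the group that contains $i$, and let $\mu_h=\E[\xi_{hj}\mid G,\mathcal R]$. Let $\Delta_l$ be the distance between the law of $(\xi_h)_{h\ne h^*}$ given $(G,\mathcal R)$ and the product of its marginals. It depends only on $G_l$ and $(\omega_h)_{h\ne h^*}$, and not on $j$. By the Cauchy--Schwarz inequality and \eqref{eq:mgf}, the logarithm on the right of \eqref{eq:holder} is at most
\[
\frac12(e-1)\mu_{h^*}+\frac12\ln\Bigl(\prod_{h\ne h^*}e^{(e-1)\mu_h}+e^g\Delta_l\Bigr)\le\sum_h\mu_h+e^g\Delta_l .
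\]
Here we used $e-1\le2$, and $\ln(A+B)\le\ln A+B$ for $A\ge1$ and $B\ge0$. Since $\E_{\mathcal R}\sum_h\mu_h=g\,\E[y_{lj}\mid G]$, it follows that
\[
\ln\E\bigl[e^{gy_{lj}/2}\bigm|G\bigr]\le g\,\E[y_{lj}\mid G]+e^g\,\E[\Delta_l\mid G].
\]
Given $G$, the requests $y_l$ with $l\ne i$ are independent of one another and of $t_i$. Sum over $l\ne i$ and apply Lemma~\ref{lem:mean}(b). This proves the first inequality with $\zeta(G)=e^g\sum_{l\ne i}\E[\Delta_l\mid G]$.

For the second inequality, condition on $t_i$ and on the groups, but not on $G$. The groups are disjoint. So each agent other than $i$ and $l$ contributes its posterior to at most one of the probes $(\omega_h)_{h\ne h^*}$, and agent $i$ contributes to none. A single draw from a posterior has the prior law. These $g-1$ probes are therefore independent, have law $D_{-l}$, and are independent of $(t_l,G_l)$. Lemma~\ref{lem:pin} gives $\E[\Delta_l\mid t_i]\le\sqrt{gm/J}$.
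\end{proof}

\paragraph{The protocol.}
For $r\ge2$, set
\[
R=\min\{\lfloor r/2\rfloor,\lceil\ln m\rceil\},\qquad
g=\max\bigl\{2,\bigl\lceil\sqrt{(\ln m)/R}\bigr\rceil\bigr\},\qquad
J=\lceil4m^3n^2R^2ge^{2g}\rceil .
\]
Then $g\le2(1+\sqrt{(\ln m)/r})$, and $J$ is polynomial in $n$ and $m$.

Run $R$ steps. Each step takes for $D$ the posterior given the transcript of all earlier steps, which is a product distribution by Proposition~\ref{prop:product}. Let $y_l^s$ be the request of agent $l$ in step $s$, and define
\[
\bar y_l=\frac1R\sum_sy_l^s,\qquad
b_{lj}=\frac1n+\frac1R\sum_s\check y^s_{lj}\ \ge\ \bar y_{lj},\qquad
B_j=\sum_lb_{lj}.
\]
Let $\mathcal F$ be the event that $B_j>13g$ for some item $j$. Agent $l$ also computes the \emph{reserve request} $x_l=\E[\bar y_l\one_{\mathcal F}\mid t_l]$, which depends only on its type. In the last round it sends $\check x_l$, rounded as before. Put $b'_{lj}=1/n+\check x_{lj}\ge x_{lj}$ and $B'_j=\sum_lb'_{lj}$. Each half of an item is allocated in proportion to one of the two bids:
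\[
d_{lj}=\frac12\cdot\frac{b_{lj}}{B_j}+\frac12\cdot\frac{b'_{lj}}{B'_j}.
\]

\begin{lemma}\label{lem:fail}
For every agent $i$ and every type $t_i$, we have $\Pr[\mathcal F\mid t_i]\le1/m$.
\end{lemma}
\begin{proof}
Condition on $t_i$. Let $\zeta^s$ be the quantity of Lemma~\ref{lem:tail} in step $s$. For an item $j$, put
\[
\Phi_j=\prod_{s=1}^R\exp\Bigl(\frac g2\sum_{l\ne i}\check y^s_{lj}-g^2-\zeta^s\Bigr).
\]
The $s$-th factor is determined by the transcript of the first $s$ steps. By Lemma~\ref{lem:tail} and $\check y\le y$, its expectation given the earlier steps is at most 1. Hence $\E\Phi_j\le1$.

By Markov's inequality and a union bound, some $\Phi_j$ exceeds $2m^2$ with probability at most $1/(2m)$. Also, $\sum_s\zeta^s$ exceeds 1 with probability at most $Rne^g\sqrt{gm/J}\le1/(2m)$. If neither event occurs, then every item satisfies
\[
B_j\le2+\frac1R\sum_s\sum_{l\ne i}\check y^s_{lj}
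\le2+2g+\frac{2\bigl(1+\ln(2m^2)\bigr)}{gR}\le2+12g\le13g .
\]
The third inequality uses $1+\ln(2m^2)\le5\ln m$ and $\ln m\le g^2R$.
\end{proof}

\begin{theorem}\label{thm:protocol}
For independent types, every allocation rule $o$ and every $r\ge2$, the public protocol above has at most $r$ rounds and message length $\mathrm{poly}(n,m)$. It gives every type of every agent
\[
\E[v_i(d_i)\mid t_i]\ \ge\ \frac{\E[v_i(o_i(t))\mid t_i]}{52\bigl(1+\sqrt{(\ln m)/r}\bigr)} .
\]
\end{theorem}
\begin{proof}
There are $2R\le r$ rounds. A message has at most $Jgm$ bits in a round of probes, and $O(m\log n)$ bits otherwise.

Apply Lemma~\ref{lem:mean}(a) in each step and average over the earlier steps. Together with concavity, this gives
\begin{equation}\label{eq:ybar}
\E\bar y_l=\E\,o_l(t)\qquad\text{and}\qquad\E[v_i(\bar y_i)\mid t_i]\ge\E[v_i(o_i(t))\mid t_i].
\end{equation}
Outside $\mathcal F$, we have $b_{ij}/B_j\ge\bar y_{ij}/(13g)$ for all $j$. By \eqref{eq:scale},
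\begin{equation}\label{eq:main}
\E\bigl[v_i\bigl((b_{ij}/B_j)_j\bigr)\bigm|t_i\bigr]\ge\frac1{13g}\,\E[v_i(\bar y_i)\one_{\mathcal F^c}\mid t_i].
\end{equation}

The reserve requests are independent across agents. Their coordinates lie in $[0,1/m]$ by Lemma~\ref{lem:fail}, and $\sum_l\E x_{lj}\le1$ by \eqref{eq:ybar}. So \eqref{eq:mgf} gives $\E\exp(m\sum_{l\ne i}x_{lj})\le e^{(e-1)m}$ for every $j$. Bounding a maximum of exponentials by their sum and applying Jensen's inequality, we obtain
\[
\E\bigl[\max_jB'_j\bigm|t_i\bigr]\le1+\frac1m+(e-1)+\frac{\ln m}m\le4 .
\]
The vector $x_i$ is fixed by $t_i$, and $B'_j\ge1$. By \eqref{eq:scale} and Jensen's inequality,
\begin{equation}\label{eq:reserve}
\E\bigl[v_i\bigl((b'_{ij}/B'_j)_j\bigr)\bigm|t_i\bigr]\ge\frac{v_i(x_i)}4\ge\frac14\,\E[v_i(\bar y_i)\one_{\mathcal F}\mid t_i].
\end{equation}
By concavity, $\E[v_i(d_i)\mid t_i]$ is at least the average of the left sides of \eqref{eq:main} and \eqref{eq:reserve}. It is therefore at least $\E[v_i(\bar y_i)\mid t_i]/(26g)$. The theorem follows from \eqref{eq:ybar} and the bound on $g$.
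\end{proof}

\subsection{Adding payments}\label{sec:pay}

Fix any public protocol and any $\epsilon\in(0,1)$. Let $\mu$ be the law of its transcript under the prescribed strategies, let $\mathcal T$ be the support of $\mu$, and let $d(\tau)$ be the allocation at transcript $\tau$. By Proposition~\ref{prop:product}, the messages of a round are independent given the history. At each history we allow an agent only those of its messages that have positive conditional probability. Every transcript that can then occur lies in $\mathcal T$.

\subparagraph{Mechanism.}
With its first message, each agent privately says whether it \emph{enters}. An agent $i$ that enters takes part in the protocol, receives $(1-\epsilon)d_i(\tau)+(\epsilon/n)\one$, and pays a price $\pi_i(\tau)\ge0$. An agent that stays out receives $(\epsilon/n)\one$ and pays nothing. The platform then sends messages in its name, using a \emph{proxy} strategy. The other agents see only the transcript. It remains to choose the prices and the proxies.

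\subparagraph{The market of one agent.}
Fix an agent $i$, and suppose that all other messages and coins follow their conditional laws under $\mu$. A strategy of $i$ induces a vector $z\in\mathbb{R}_{\ge0}^{\mathcal T}$, where $z(\tau)$ is the probability that $i$ enters and the transcript is $\tau$. For a partial transcript $h$, let $z(h)$ be the total mass of its extensions. The induced vectors are exactly the points of the polytope $\mathcal Z$ defined by $z\ge0$ and
\begin{equation}\label{eq:seq}
z(h_0)\le\mu(h_0),\qquad z(h,\alpha,\beta)=\mu(\beta\mid h,\alpha)\,z(h,\alpha).
\end{equation}
Here $h_0$ ranges over the coins shown before the first round, $h$ over the histories just before a round, $\alpha$ over the messages of $i$ in that round, and $\beta$ over the other messages of that round together with the coins that follow it. Every strategy satisfies \eqref{eq:seq}. Conversely, $z\in\mathcal Z$ is induced by entering with probability $z(h_0)/\mu(h_0)$ and sending $\alpha$ at $h$ with probability $z(h,\alpha)/z(h)$.

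Write $\theta$ for a type of agent $i$, and $p_\theta>0$ for its probability. The expected payment under $z$ is $\langle\pi_i,z\rangle$. The expected value is the affine function
\[
V_\theta(z)=\sum_\tau z(\tau)\,v_\theta\bigl((1-\epsilon)d_i(\tau)+\tfrac\epsilon n\one\bigr)+\Bigl(1-\sum_\tau z(\tau)\Bigr)v_\theta\bigl(\tfrac\epsilon n\one\bigr).
\]
A \emph{demand} of $\theta$ maximizes $V_\theta(z)-\rho_\theta\langle\pi_i,z\rangle$ over all $z\in\mathcal Z$ with $\langle\pi_i,z\rangle\le\min\{W_\theta,V_\theta(z)\}$.

\begin{lemma}\label{lem:market}
There are prices $\pi_i\ge0$ and demands $z_\theta$ such that $\sum_\theta p_\theta z_\theta(\tau)\le\mu(\tau)$ for every $\tau\in\mathcal T$, with equality whenever $\pi_i(\tau)>0$.
\end{lemma}
\begin{proof}
If $v_\theta(\one)=0$, then $z_\theta=0$ is a demand at all prices, and we fix this choice. For any other type, $V_\theta(0)>0$ by \eqref{eq:scale}, so $z=0$ satisfies both constraints strictly. Its feasible set therefore varies continuously with the prices. By Berge's theorem, its demand correspondence is upper hemicontinuous, with non-empty compact convex values.

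Choose $\bar\pi>\max_\theta v_\theta(\one)/\min_\tau\mu(\tau)$. Let an auctioneer choose $\pi_i\in[0,\bar\pi]^{\mathcal T}$ to maximize $\langle\pi_i,\sum_\theta p_\theta z_\theta-\mu\rangle$. Kakutani's theorem gives prices and demands that are best responses to each other.

A transcript with excess supply has price zero. A transcript $\tau$ with excess demand would have price $\bar\pi$. The expected payment would then be at least $\bar\pi\mu(\tau)>\max_\theta v_\theta(\one)$, which contradicts \textsc{RoS}.
\end{proof}

\begin{theorem}\label{thm:incentives}
Suppose that types are independent and that a public protocol has liquid welfare $\LW^*$. For every $\epsilon\in(0,1)$, there is a prior-dependent mechanism with the same number of rounds and one more bit per agent that has a Bayes--Nash equilibrium with $\LW\ge\frac{1-\epsilon}2\LW^*$. Its payments are non-negative, and every agent can stay out and pay nothing.
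\end{theorem}
\begin{proof}
For each agent $i$, take the prices and demands of Lemma~\ref{lem:market}. Each type $\theta$ plays a strategy that induces $z_\theta$. The residual $z^0=\mu-\sum_\theta p_\theta z_\theta$ is non-negative and satisfies \eqref{eq:seq}. Moreover, $z^0(h_0)$ is exactly the probability that the first coins are $h_0$ and the agent stays out. Let the proxy send $\alpha$ at $h$ with probability $z^0(h,\alpha)/z^0(h)$.

The agent and its proxy together induce $\sum_\theta p_\theta z_\theta+z^0=\mu$. So, conditional on a history $h$, the message sent in the name of $i$ is $\alpha$ with probability $\mu(h,\alpha)/\mu(h)$. This conditional probability does not depend on the strategies of the other agents, since their factors cancel in Bayes' rule. The same holds for every agent. Hence each agent faces exactly the environment assumed in its market, whether or not it deviates. Each type plays a demand, so the profile is a Bayes--Nash equilibrium.

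Now fix $i$. Let $z^*_\theta\in\mathcal Z$ be induced by entering and following the prescribed strategy of type $\theta$. Then $\sum_\theta p_\theta z^*_\theta=\mu$. We claim that
\begin{equation}\label{eq:dual}
\min\{W_\theta,V_\theta(z_\theta)\}\ge\min\{W_\theta,V_\theta(z^*_\theta)\}-\langle\pi_i,z^*_\theta\rangle .
\end{equation}
This is clear if the right side is not positive. Otherwise $z^*_\theta$ satisfies both constraints, and optimality of $z_\theta$ gives
\[
V_\theta(z_\theta)\ge V_\theta(z_\theta)-\rho_\theta\langle\pi_i,z_\theta\rangle\ge V_\theta(z^*_\theta)-\rho_\theta\langle\pi_i,z^*_\theta\rangle\ge V_\theta(z^*_\theta)-\langle\pi_i,z^*_\theta\rangle .
\]
Since $W_\theta$ is also at least the right side of \eqref{eq:dual}, the claim follows.

By Lemma~\ref{lem:market} and the two constraints,
\[
\sum_\theta p_\theta\langle\pi_i,z^*_\theta\rangle=\langle\pi_i,\mu\rangle=\sum_\theta p_\theta\langle\pi_i,z_\theta\rangle\le\sum_\theta p_\theta\min\{W_\theta,V_\theta(z_\theta)\}.
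\]
By \eqref{eq:scale}, $V_\theta(z^*_\theta)$ is at least $1-\epsilon$ times the value of type $\theta$ in the protocol. Averaging \eqref{eq:dual} over types and summing over agents gives $\LW\ge(1-\epsilon)\LW^*-\LW$.
\end{proof}

\begin{theorem}\label{thm:main}
For every instance with independent types and every $r\ge2$, there is a prior-dependent mechanism with at most $r$ rounds and message length $\mathrm{poly}(n,m)$ that has a Bayes--Nash equilibrium with $\OPT\le208\Lambda\cdot\LW$. Its payments are non-negative, and every agent can stay out and pay nothing.
\end{theorem}
\begin{proof}
If $\Lambda=n$, split every item equally and charge nothing. By \eqref{eq:scale}, each agent gets at least $v_i(\one)/n$. Otherwise, apply Theorem~\ref{thm:protocol} to a rule $o$ that attains $\OPT$. Since $\min\{W,V/\lambda\}\ge\min\{W,V\}/\lambda$ for $\lambda\ge1$, the protocol has $\LW^*\ge\OPT/(52\Lambda)$. Then apply Theorem~\ref{thm:incentives} with $\epsilon=1/2$.
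\end{proof}

\subparagraph{Discussion.}
Theorem~\ref{thm:lower} is consistent with the bounds of \cite{thang}. In a complete-information equilibrium, the bid of one agent may depend on the whole type profile, and in particular on every pointer $a_{e,s}$. The theorem measures the cost of acquiring that information. Theorem~\ref{thm:incentives} shows that, once the information can be exchanged, making the exchange an equilibrium costs only a constant factor.

\section{Conclusion}

For concave valuations and independent types, we determined up to a constant factor the liquid welfare that $r\ge2$ rounds of short messages can support in equilibrium. The ratio is $\min\{n,1+\sqrt{(\log m)/r}\}$. No payment rule improves on it, and a mechanism built on proportional allocation attains it.

Three questions remain. The first is whether the same ratio can be guaranteed at every equilibrium. The second is how much of the prior the platform needs to know. The third is whether the requests and prices can be computed efficiently for valuations with short descriptions.

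\end{document}
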